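\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A One-Round Proof for Order Optimal Cascaded Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC) on $K$ nodes, every input file is stored at $r$ nodes and every output function is computed at $s>1$ nodes. For $s\mid K$, $r\equiv1\pmod s$ and $r<K$, Zhang, Wu, Cheng and Wu achieved the communication load $\frac{s(K-r+1)}{K(r+s-1)}$, under explicit divisibility conditions on the numbers of files and functions. Their proof sorts the intermediate values into three types and designs two different rounds of delivery. We give a simpler proof with the same parameters, data placement and function assignment, and again with one-shot delivery over $\mathbb{F}_2$. The key observation is that any $K-r+1$ nodes can share out the files so that each becomes the server of an ordinary coded caching system. One XOR formula then does all the delivery, and intermediate values are neither classified nor split. An appendix proves the accompanying converse bound and the factor-$2$ optimality by a known entropy argument, so that the paper is self-contained.
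\end{abstract}

\section{Introduction}
A MapReduce job spends much of its time moving data between nodes. Coded distributed computing (CDC), due to Li \emph{et al.} \cite{LMYA}, reduces this traffic by repeating computation. Each of $N$ input files is mapped at $r$ of the $K$ nodes, and the repeated intermediate values (IVs) allow one coded message to serve several nodes. In the \emph{cascaded} setting, each of the $Q$ output functions is computed at $s>1$ nodes. The scheme of \cite{LMYA} uses $\binom Kr$ files and $\binom Ks$ functions, and smaller constructions were given in \cite{JQ,WCJ,CWL}, among others.

\subsection{Research Motivation}
Let $K=s\Lambda$ and $r=st+1$, with integers $0\le t<\Lambda$. The main theorem of Zhang, Wu, Cheng and Wu \cite[Theorem 1]{ZWCW} achieves the load
\begin{align}
\frac{s(K-r+1)}{K(r+s-1)}=\frac1\Lambda\cdot\frac{\Lambda-t}{t+1}\label{eq-intro}
\end{align}
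with only $(r+s-1)\binom{\Lambda}{t+1}$ files and $\Lambda$ functions. Their proof, the only one we know of, has the following steps.
\begin{itemize}
\item The IVs are sorted according to whether $0$, $s-1$ or $s$ nodes request them.
\item The second type is cut into packets and delivered by one family of messages. The third type is delivered by another family.
\item For each round, IVs and messages are counted to check that the requests are covered. The two loads are then added.
\end{itemize}

The right side of \eqref{eq-intro} suggests a shorter route. It is the load per user of the Maddah-Ali--Niesen (MAN) coded caching scheme \cite{MAN} with $\Lambda$ users, which has a single family of messages. That scheme needs a server holding all the data that it encodes. Yu \emph{et al.} \cite{YLMA} provide such servers for $s=1$ by adding helper nodes that compute no output function. In \cite{ZWCW}, however, all nodes have equal storage and equally many functions, and every file has exactly $r$ copies. \emph{We show that this symmetric placement already contains the servers.}

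\subsection{Contributions and Paper Organization}
\begin{itemize}
\item We prove \cite[Theorem 1]{ZWCW} in full by matching files to transmitters. The matching takes two sentences, and it reduces the Shuffle phase to $K-r+1$ copies of the MAN delivery. The placement is that of \cite{ZWCW} and the XOR is that of \cite{MAN}; our contribution is the matching that connects them.
\item The same proof shows that any $r-1$ nodes may stay silent at no cost in load, even if they are chosen after the Map phase.
\item For completeness we prove the converse \cite[Theorem 2]{ZWCW}, including the entropy inequality of \cite{YLMA,KNL} that is quoted there. We note that, for the given function assignment, it holds for every placement with $r$ copies of each file.
\end{itemize}

Section~\ref{sec-model} fixes the model, and Section~\ref{sec-main} states the results and compares the proofs. Section~\ref{sec-example} gives an example, Section~\ref{sec-proof} proves the main theorem, and Section~\ref{sec-conclusion} concludes. The converse is proved in the Appendix.

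\subsection*{Notations}
We write $[a]=\{1,\ldots,a\}$, and $\binom{[a]}{t}$ for the family of $t$-element subsets of $[a]$. The symbol $\oplus$ is bitwise XOR, and $H$ is entropy in bits.

\section{System Model}
\label{sec-model}
We use the model of \cite{LMYA} in the form adopted by \cite{ZWCW}. There are $K$ nodes, files $w_1,\ldots,w_N$ and output functions $\phi_1,\ldots,\phi_Q$. The value of $\phi_q$ is computed from the $T$-bit IVs $v_{q,1},\ldots,v_{q,N}$, where $v_{q,n}$ depends only on $w_n$.

\textit{Map Phase}: File $w_n$ is stored at a set $\cD_n$ of exactly $r$ nodes, and all nodes store the same number $Nr/K$ of files. Node $k$ computes $\cI_k=\{v_{q,n}:q\in[Q],\ k\in\cD_n\}$.

\textit{Shuffle Phase}: Node $k$ broadcasts, without error, a function $X_k$ of $\cI_k$ consisting of $l_k\ge0$ bits.

\textit{Reduce Phase}: Function $\phi_q$ is assigned to a set $\cA_q$ of exactly $s$ nodes. Each $k\in\cA_q$ must recover $v_{q,1},\ldots,v_{q,N}$ from $\cI_k$ and $X_1,\ldots,X_K$, whatever values the IVs take. We say that $k$ \emph{requests} $v_{q,n}$ if $k\in\cA_q\setminus\cD_n$.

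The \emph{communication load} is
\[
L=\frac{l_1+\cdots+l_K}{QNT}.
\]
A delivery is \emph{one-shot over $\mathbb{F}_2$} if it consists of XORs of IVs (or of their packets), and each requested IV (or packet) is decoded from a single XOR and local IVs.

\section{Main Results}
\label{sec-main}
The first theorem is \cite[Theorem 1]{ZWCW}, together with a free choice of transmitters. It is proved in Section~\ref{sec-proof}.

\begin{theorem}[Achievable Scheme]
\label{th-scheme}
Let $s>1$, $s\mid K$ and $r\in\{1,s+1,\ldots,K-s+1\}$. Let $Q$ be a multiple of $K/s$, and let $N$ be a multiple of
\[
N_1=(r+s-1)\binom{K/s}{(r-1)/s+1}.
\]
Then there is a cascaded CDC scheme with one-shot delivery over $\mathbb{F}_2$ and load
\begin{align}
L(r,s)=\frac{s(K-r+1)}{K(r+s-1)}.\label{eq-load}
\end{align}
Any $K-r+1$ nodes, chosen after the Map phase, can carry out all the transmissions. For $r=K$, the load $0$ is achievable.
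\end{theorem}

The second theorem contains \cite[Theorem 2]{ZWCW}. It is proved in the Appendix and is not used for Theorem~\ref{th-scheme}.

\begin{theorem}[Converse Bound]
\label{th-converse}
Let $s>1$, $s\mid K$ and $r\in\{1,s+1,\ldots,K-s+1\}$. Every scheme in the model of Section~\ref{sec-model} satisfies
\begin{align}
L\ge\frac{s(K-r)}{K(r+s-1)}.\label{eq-weak}
\end{align}
If, as in Section~\ref{sec-proof}, the functions are divided equally among $K/s$ disjoint sets of $s$ nodes, then
\begin{align}
L\ge\frac{s(s-1)}{K(r+s-2)}+\frac{s(K-r-s+1)}{K(r+s-1)}.\label{eq-strong}
\end{align}
Hence \eqref{eq-load} is within a factor $1+\frac1{K-r}\le2$ of the optimum in this model. The factor tends to $1$ if $K\to\infty$ with $r$ fixed, and also if $s\to\infty$.
\end{theorem}

\subsection{Performance Analysis}
Table~\ref{tab-comp} compares the two proofs of Theorem~\ref{th-scheme}. Its last two rows concern features of the delivery that lie outside the statement of \cite[Theorem 1]{ZWCW}; see Remarks~\ref{rem-gain} and~\ref{rem-balance}.

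\begin{table}[ht]
\centering
\caption{The two proofs, with $t=(r-1)/s$. The values of $L$, $N$ and $Q$ are the same.}
\label{tab-comp}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{ZWCW} & This paper\\ \hline
Classification of IVs & three types & none\\ \hline
Families of messages & two & one\\ \hline
Splitting of IVs & $t+1$ packets in round 1 & none\\ \hline
Coverage of requests & a count for each round & an explicit message for each IV\\ \hline
Transmitters & all $K$ nodes & any $K-r+1$ nodes\\ \hline
Nodes served by a message & $(s-1)(t+1)$ or $s(t+1)$ & from $(s-1)(t+1)$ to $s(t+1)$\\ \hline
\end{tabular}
\end{table}

The other closely related works are the following.
\begin{itemize}
\item In \cite{YLMA}, the files are divided among helper nodes, each of which runs the MAN delivery on its share. Our Shuffle phase has this form, but the matching lets ordinary nodes act as helpers without storing anything more. In \cite{CYCW}, the helper scheme is extended to $s>1$ with a different function assignment and Vandermonde coding.
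\item In \cite{PLE}, groups of nodes store the same files, in order to reduce the number of files in wireless MapReduce.
\item In device-to-device caching, \cite{YWSC} views the delivery as several single-server problems, and \cite{TS} allows some users to stay silent.
\item In \cite{CWL}, the multicast gain of one-shot linear delivery is bounded by $r+s-1$. This gives \eqref{eq-weak} for such schemes.
\end{itemize}

\section{An Illustrative Example}
\label{sec-example}
Take $(K,r,s)=(6,3,2)$, $N=12$ and $Q=3$, as in \cite[Section IV]{ZWCW}, whose numbering of the files we keep. Form the clusters $\cA_1=\{1,4\}$, $\cA_2=\{2,5\}$ and $\cA_3=\{3,6\}$.

\textit{1) Data Placement}: Each cluster stores a batch of four files, and the four nodes outside the cluster store one file of the batch each. The batches are the three middle columns of Table~\ref{tab-example}. Each column is ordered so that node $b$ stores the file in row $b$, for $b=1,2,3,4$.

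\begin{table}[ht]
\centering
\caption{Files, the nodes storing them, and messages for $(K,r,s)=(6,3,2)$}
\label{tab-example}
\begin{tabular}{|c|l|l|l|lll|}
\hline
$b$ & Batch of $\cA_1$ & Batch of $\cA_2$ & Batch of $\cA_3$ & \multicolumn{3}{c|}{Messages of node $b$}\\ \hline
1 & $w_7:\{1,4,5\}$ & $w_2:\{1,2,5\}$ & $w_4:\{1,3,6\}$ & $v_{1,2}\oplus v_{2,7}$ & $v_{1,4}\oplus v_{3,7}$ & $v_{2,4}\oplus v_{3,2}$\\ \hline
2 & $w_1:\{1,2,4\}$ & $w_{11}:\{2,5,6\}$ & $w_6:\{2,3,6\}$ & $v_{1,11}\oplus v_{2,1}$ & $v_{1,6}\oplus v_{3,1}$ & $v_{2,6}\oplus v_{3,11}$\\ \hline
3 & $w_3:\{1,3,4\}$ & $w_5:\{2,3,5\}$ & $w_{12}:\{3,5,6\}$ & $v_{1,5}\oplus v_{2,3}$ & $v_{1,12}\oplus v_{3,3}$ & $v_{2,12}\oplus v_{3,5}$\\ \hline
4 & $w_9:\{1,4,6\}$ & $w_8:\{2,4,5\}$ & $w_{10}:\{3,4,6\}$ & $v_{1,8}\oplus v_{2,9}$ & $v_{1,10}\oplus v_{3,9}$ & $v_{2,10}\oplus v_{3,8}$\\ \hline
\end{tabular}
\end{table}

\textit{2) Output Functions Assignment}: Cluster $\cA_q$ computes $\phi_q$.

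\textit{3) Shuffle Strategy of One Round}: Every row is a MAN system whose server is node $b$ and whose users are the three clusters. In row $1$, for instance, both nodes of $\cA_1$ store $w_7$, so the first two messages give them $v_{1,2}$ and $v_{1,4}$. Twelve messages of $T$ bits are sent in all, so $L=12/36=1/3$.

\section{Proof of Theorem~\ref{th-scheme}}
\label{sec-proof}
If $r=K$, every node stores every file and nothing is sent. Otherwise put $\Lambda=K/s$, $t=(r-1)/s$ and $m=K-r+1=s(\Lambda-t)$, so that
\[
N_1=s(t+1)\binom{\Lambda}{t+1}=m\binom{\Lambda}{t}.
\]
We may assume $N=N_1$ and $Q=\Lambda$. In general, cut the files into blocks of size $N_1$ and the functions into blocks of size $\Lambda$, and run the scheme on each pair of blocks.

Partition the nodes into the clusters $\cA_q=\{k\in[K]:k\equiv q\pmod\Lambda\}$, $q\in[\Lambda]$, each of size $s$. For $\cT\subseteq[\Lambda]$, write $\cA_\cT=\bigcup_{q\in\cT}\cA_q$.

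\subsection{Data Placement}
Divide the files into batches of size $m$, one for each $\cT\in\binom{[\Lambda]}{t}$. The $st$ nodes of $\cA_\cT$ store all of batch $\cT$, and each of the other $m$ nodes stores a different single file of it. Every file then has $st+1=r$ copies. All nodes store equally many files, because each lies in equally many of the sets $\cA_\cT$.

Now let $\cB$ be any set of $m$ nodes. \emph{The files of each batch $\cT$ can be matched to the nodes of $\cB$ so that each node gets a file that it stores.} Indeed, each node of $\cB\setminus\cA_\cT$ takes its single file. The nodes of $\cB\cap\cA_\cT$ store the whole batch, so they take the remaining files in any order.

Denote by $w_{(b,\cT)}$ the file of batch $\cT$ matched to $b\in\cB$. Each file has exactly one such name, and
\begin{align}
w_{(b,\cT)}\text{ is stored at node $b$ and at all nodes of }\cA_\cT.\label{eq-key}
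\end{align}

\subsection{Output Functions Assignment}
For $q\in[\Lambda]$, the function $\phi_q$ is assigned to the $s$ nodes of $\cA_q$.

\subsection{One-Round Shuffle Phase and Reduce Phase}
For each $\cS\in\binom{[\Lambda]}{t+1}$, each node $b\in\cB$ broadcasts
\begin{align}
X_{b,\cS}=\bigoplus_{j\in\cS}v_{j,(b,\cS\setminus\{j\})},\label{eq-xor}
\end{align}
which it can compute by \eqref{eq-key}.

Suppose that a node of $\cA_q$ requests $v_{q,(b,\cT)}$. Then $q\notin\cT$ by \eqref{eq-key}, so this IV is the term $j=q$ of $X_{b,\cS}$ for $\cS=\cT\cup\{q\}$. Every other term has $q\in\cS\setminus\{j\}$, so the node knows it by \eqref{eq-key} and cancels it. Thus every request is decoded from one XOR.

\subsection{Communication Load}
There are $m\binom{\Lambda}{t+1}$ messages of $T$ bits, so
\[
L=\frac{m\binom{\Lambda}{t+1}}{\Lambda N_1}=\frac{m}{\Lambda(r+s-1)}=\frac{s(K-r+1)}{K(r+s-1)}.
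\]
The placement and the assignment do not depend on $\cB$. This proves Theorem~\ref{th-scheme}.\hfill$\square$

\begin{remark}
The placement and the assignment are those of \cite{ZWCW}. The file indexed there by $(i,\cT\cup\{c\},\cT)$ is the file of batch $\cT$ whose holder outside $\cA_\cT$ is node $(i-1)\Lambda+c$.
\end{remark}

\begin{remark}
\label{rem-gain}
At most one node of $\cA_j$ stores $w_{(b,\cS\setminus\{j\})}$. Hence the number of nodes served by \eqref{eq-xor} is at least $(s-1)(t+1)=(r+s-1)(1-1/s)$ and at most $s(t+1)=r+s-1$. The two rounds of \cite{ZWCW} have exactly these extreme gains, while intermediate gains can occur here.
\end{remark}

\begin{remark}
\label{rem-balance}
The splitting of IVs in \cite{ZWCW} makes all nodes send equally many bits, which the model does not require. If this is wanted and $\Lambda\mid T$, cut each IV into $\Lambda$ packets. Deliver the $i$th packets with $\cB$ equal to the union of the $\Lambda-t$ cyclically consecutive clusters starting at $\cA_i$. Every node then transmits for $\Lambda-t$ values of $i$, and the load is unchanged.
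\end{remark}

\section{Conclusion}
\label{sec-conclusion}
For $s\mid K$ and $r\in\{1,s+1,\ldots,K-s+1\}$, the placement of \cite{ZWCW} decomposes into $K-r+1$ single-server coded caching systems, whose servers may be any $K-r+1$ nodes. This proves the main theorem of \cite{ZWCW} with one family of XORs. It also explains why the loads of the two original rounds add up to the MAN load.

\appendices
\section{Proof of Theorem~\ref{th-converse}}
For an IV $v=v_{q,n}$, put $\cU_v=\cD_n\cup\cA_q$ and $p_v=|\cA_q\setminus\cD_n|$. Then $|\cU_v|=r+p_v\ge s\ge2$. The following inequality is known \cite[Lemma 1]{YLMA}, \cite[Theorem 1]{KNL}. We include its proof by the induction that goes back to \cite{LMYA}.

\begin{lemma}
\label{lem-entropy}
For $s>1$, every scheme satisfies $\displaystyle QNL\ge\sum_v\frac{p_v}{r+p_v-1}$.
\end{lemma}

\begin{proof}
Let the IVs be independent and uniform, and put $X=(X_1,\ldots,X_K)$. For $\cK\subseteq[K]$, let $Z_\cK$ be the collection of IVs with $\cU_v\not\subseteq\cK$. We prove by induction on $|\cK|$ that
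\begin{align}
H(X\mid Z_\cK)\ge T\sum_{v:\,\cU_v\subseteq\cK}\frac{p_v}{|\cU_v|-1}.\label{eq-ind}
\end{align}
The case $\cK=[K]$ gives the lemma, since $H(X)\le QNTL$.

For $|\cK|\le1$ the sum is empty. Let $|\cK|\ge2$ and $k\in\cK$, and let $\cR_k$ be the set of IVs that are requested by $k$ and have $\cU_v\subseteq\cK$. The message $X_k$ is a function of $\cI_k$, and $\cR_k$ is a function of $(X,\cI_k)$. Moreover, $Z_{\cK\setminus\{k\}}$ is the disjoint union of $\cR_k$ and $\cI_k\cup Z_\cK$. Hence
\begin{align*}
H(X\mid Z_\cK)-H(X_k\mid Z_\cK)&=H(X\mid X_k,Z_\cK)\\
&\ge H(X\mid\cI_k,Z_\cK)=H(\cR_k,X\mid\cI_k,Z_\cK)\\
&=T|\cR_k|+H(X\mid Z_{\cK\setminus\{k\}}).
\end{align*}
The messages of nodes outside $\cK$ are functions of $Z_\cK$, so $\sum_{k\in\cK}H(X_k\mid Z_\cK)\ge H(X\mid Z_\cK)$. An IV with $\cU_v\subseteq\cK$ lies in $\cR_k$ for $p_v$ nodes $k\in\cK$, and has $\cU_v\subseteq\cK\setminus\{k\}$ for $|\cK|-|\cU_v|$ of them. Summing over $k\in\cK$ and using the induction hypothesis therefore gives
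\[
(|\cK|-1)H(X\mid Z_\cK)\ge T\sum_{v:\,\cU_v\subseteq\cK}p_v\left(1+\frac{|\cK|-|\cU_v|}{|\cU_v|-1}\right).
\]
The factor in parentheses equals $(|\cK|-1)/(|\cU_v|-1)$, which proves \eqref{eq-ind}.
\end{proof}

Each function is assigned to $s$ nodes, and each node lacks $N(1-r/K)$ files. So $\sum_vp_v=QNs(1-r/K)$. All denominators in Lemma~\ref{lem-entropy} are at most $r+s-1$, and \eqref{eq-weak} follows.

For \eqref{eq-strong}, let $\cA_1,\ldots,\cA_\Lambda$ be the $\Lambda=K/s$ disjoint sets. Fix a file $w_n$ and put $p_q=|\cA_q\setminus\cD_n|$ for $q\in[\Lambda]$. These numbers add up to $K-r\equiv s-1\pmod s$, so those smaller than $s$ add up to some $a\ge s-1$. Thus
\[
\sum_{q\in[\Lambda]}\frac{p_q}{r+p_q-1}\ge\frac{a}{r+s-2}+\frac{K-r-a}{r+s-1}\ge\frac{s-1}{r+s-2}+\frac{K-r-s+1}{r+s-1}.
\]
Each of the $N$ files contributes $Q/\Lambda$ times such a sum to Lemma~\ref{lem-entropy}, which gives \eqref{eq-strong}.

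Finally, the ratio of \eqref{eq-load} to the right side of \eqref{eq-weak} is $1+\frac1{K-r}$, and $K-r\ge s-1\ge1$. This gives the factor $2$ and both limits.\hfill$\square$

\end{document}
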